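\documentclass[reprint,twocolumn,aps,prl,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\head}[1]{\bigskip\noindent{\bf\em #1.}}

\begin{document}

\title{Reversing many-body quantum diffusions requires exponentially strong feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuously monitored quantum system can be run backwards in law by a
score-dependent feedback Hamiltonian, and this has been proposed as a basis for
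generative modelling. We determine how strong the feedback has to be. An exact
sum rule ties the mean squared score to the Hilbert space dimension times the
measurement rate. For the monitored mixed-field Ising model on any connected
graph of $n$ qubits, at any fixed measurement rate and for every target ensemble,
we prove that the feedback has root-mean-square norm $2^{n/2}$, up to polynomial
factors, over time windows of length of order $n\log n$. No other controller does
better, even with memory and adaptive measurements: below this strength its
trajectories can be distinguished from the reversed ones with probability close
to one. In contrast, the one-time marginals of any quantum diffusion can be
reversed with polynomial strength, to any fixed accuracy in total variation.
\end{abstract}

\maketitle

\noindent{\bf\em Introduction.}
Score-based generative models draw samples by running a noising diffusion
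backwards in time \cite{anderson,song}. Quantum versions have been built on
random circuits \cite{zhang}, on weak measurements \cite{liu}, and on the stored
record of Pauli noise \cite{gabbassov}. Bompais, Gu\c{t}\u{a} and Garrahan
\cite{bgg} found a general one. They showed that the time reversal of a diffusive
quantum trajectory is obtained by keeping the measurement and adding a feedback
Hamiltonian that contains the score. Their reversal reproduces the law of entire
paths, which is why the feedback can be learnt from forward data. They
demonstrated it on a qubit and left open whether it scales to large systems.

Some resource estimates are known. Vu and Rebentrost \cite{vu} derived the same
dynamics intrinsically, and proved that of order $d$ score evaluations suffice
for depolarising noise in dimension $d$. Huang, Zhao and Li \cite{huang} bounded
the feedback needed to prepare a given ensemble as a function of the accuracy, at
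fixed $d$. Fayad \cite{fayad} identified a cost imposed by complete positivity in
Gaussian models.

These results leave out the case where one would most hope for efficiency, that
of $n$ locally interacting and locally monitored qubits. Only $n$ noises drive
such a system, so the denoiser uses only $n$ components of the score. Nothing
obvious forces these to be large, especially if the target is simple and the
monitoring keeps the entanglement low.

Here we prove that they are exponentially large for every target. The reason is
that a measurement contracts volume on the whole manifold of pure states, at a
rate proportional to its dimension. The entropy of the ensemble cannot fall at
this rate for long, so the few available noises must restore it, and they can do
so only if the density varies very steeply along them. Theorem~\ref{thm:sum}
expresses this balance exactly, and Theorem~\ref{thm:score} shows that it takes
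hold after a polynomial time. Our main result, Theorem~\ref{thm:main}, converts
it into a lower bound on the strength of any controller, which the feedback of
Ref.~\cite{bgg} attains up to polynomial factors. Theorem~\ref{thm:marg} shows
that the exponential cost disappears if only the marginals are reversed.

\head{Forward noising dynamics and its reversal}
Let $\psi=\ket\psi\bra\psi$ denote a pure state on $\mathbb C^d$, and let $\vol$
be the unitarily invariant probability measure on pure states. We write
$\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt
norm. The noising dynamics is the stochastic Schr\"odinger equation (SSE)
\begin{align}
d\psi_t={}&\Big(-i[H,\psi_t]+\sum_{m=1}^M\mathcal D_{L_m}(\psi_t)\Big)dt
\nonumber\\
&+\sum_{m=1}^M\K_{L_m}(\psi_t)\,dW^m_t ,
\label{eq:sse}
\end{align}
where $\mathcal D_L(\psi)=L\psi L^\dag-\frac12\{L^\dag L,\psi\}$ and
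\begin{equation}
\K_A(\psi)=A\psi+\psi A^\dag-\tr(A\psi+\psi A^\dag)\,\psi .
\end{equation}
Thus $\K_A$ is the velocity of $\psi$ under $e^{\epsilon A}$ followed by
normalisation. We denote the derivative along it by $\partial_A$. The $L_m$ are
taken traceless, since their traces can be absorbed into $H$. The law of $\psi_t$
is $\mu_t$, and $\mu_0$ is the target ensemble.

The measured signal is $dY=a(\psi_t)\,dt+dW$, with $a_m(\psi)=\tr(Q_m\psi)$ and
$Q_m=L_m+L_m^\dag$. It determines the state through
$\ket{\psi_t}\propto g_{t,r}\ket{\psi_r}$, where $g_{r,r}=1$ and, in Stratonovich
form,
\begin{align}
dg_{t,r}&=\Big(A_0\,dt+\sum_mL_m\circ dY^m_t\Big)g_{t,r},
\label{eq:lin}\\
A_0&=-iH-\tfrac12\sum_m(L_m^\dag L_m+L_m^2).\nonumber
\end{align}

We call the evolution \emph{regular} if $\mu_t$ has a density $p_t$ with respect
to $\vol$ that is smooth in $(t,\psi)$ for $t>0$. The reversed process
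$\tilde\psi_t=\psi_{T-t}$ then obeys \cite{bgg,vu}
\begin{align}
d\tilde\psi_t&=-\K_{A_0}(\tilde\psi_t)\,dt
 +\sum_m\K_{L_m}(\tilde\psi_t)\circ d\tilde Y^m_t,\nonumber\\
d\tilde Y_t&=b_{T-t}(\tilde\psi_t)\,dt+d\tilde W_t ,
\label{eq:rev}
\end{align}
with $\tilde W$ a Wiener process and
\begin{equation}
b_{t,m}=\partial_{L_m}\log p_t-(d+1)\,a_m .
\label{eq:score}
\end{equation}
We refer to the vector $b_t$ as the \emph{score}. Equation~\eqref{eq:rev} is the
SSE \eqref{eq:sse} with the added Hamiltonian $H^\fb_t(\psi)=i[v_t(\psi),\psi]$,
which we label by forward time, where
\begin{equation}
v_t=-2\K_{A_0}+\sum_m(b_{t,m}-a_m)\,\K_{L_m}.
\label{eq:fb}
\end{equation}
This choice has the least possible norm, $\|v_t\|_2/\sqrt2$. The one in
Ref.~\cite{bgg} differs from it by a term of norm at most $2\|H\|$ that commutes
with $\psi$.

\head{A sum rule for the score}
Define the measurement rate and the entropy of the ensemble by
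\begin{equation}
\Gamma=\frac1d\sum_m\tr Q_m^2,\qquad S(t)=-\E\log p_t(\psi_t)\le0 .
\end{equation}
Throughout, $[t_0,t_1]$ is a time window of length $\Delta$, and
\begin{equation}
\mathcal E=\int_{t_0}^{t_1}|b_t(\psi_t)|^2\,dt .
\end{equation}
All proofs are in the Supplementary Material.

\begin{theorem}\label{thm:sum}
For every regular evolution and $0<t_0<t_1$,
\begin{align}
\E\,\mathcal E={}&d\,\Gamma\Delta+(d+1)\,\E\int_{t_0}^{t_1}|a(\psi_t)|^2dt
\nonumber\\
&+2\,[S(t_1)-S(t_0)] .
\label{eq:sum}
\end{align}
\end{theorem}

In a stationary state the mean squared score is therefore at least $d\,\Gamma$,
whatever the Hamiltonian and however few the channels. Purely unitary noise,
$\Gamma=0$, does not avoid the factor $d$. Suppose that a traceless observable of
unit norm has mean $z$ at time $t_0$. By concentration of measure, $-S(t_0)$ is
then at least of order $dz^2$, and this is paid on the way to the uniform
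ensemble.

Identities between Fisher information and volume contraction go back to
Furstenberg and Baxendale \cite{furstenberg,baxendale}. The stationary case of
Eq.~\eqref{eq:sum} amounts to evaluating, for the SSE, the general formula of
Bedrossian, Blumenthal and Punshon-Smith \cite{bbps}. We prove a pathwise version
by F\"ollmer's entropy method \cite{follmer}. Entropy production of monitored
qubits has been studied in Ref.~\cite{matos}. The arrow of time of
Refs.~\cite{dressel,garcia} compares the likelihoods of records at given initial
states, and does not contain the factor $d$.

\head{The score of a many-body system}
At finite times the entropy term in Eq.~\eqref{eq:sum} could cancel the others.
To exclude this we need a smoothing estimate whose dependence on the system size
is explicit. From now on $d=2^n$ with $n\ge2$, and we fix
\begin{equation}
\Lambda\ge2+n+M+\|H\|+\sum_m\|L_m\|^2 .
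\end{equation}
For local models $\Lambda$ is polynomial in $n$. The letter $C$ stands for
absolute constants.

Consider the iterated commutators of at most $k$ factors from
$A_0,L_1,\dots,L_M$ in which at least one factor is an $L_m$. A matrix has
\emph{depth at most $k$} if it is a real linear combination of these, with
coefficients of total modulus at most $\Lambda^k$. For $k\le\Lambda$, the SSE is
\emph{$k$-universal} if $P$ and $iP$ have depth at most $k$ for every Pauli
string $P\ne1$. This is a quantitative form of controllability. The example below
has $k=O(n)$.

\begin{theorem}\label{thm:score}
Let the SSE be $k$-universal and let $\mu_0$ be arbitrary. Then the evolution is
regular, and
\begin{equation}
-C\,d\,k^2\log\Lambda\le S(t)\le0\qquad(t\ge1).
\label{eq:entropy}
\end{equation}
There is an absolute constant $C_0$ such that the following hold whenever
$t_0\ge1$ and $\Gamma\Delta\ge C_0k^2\log\Lambda$.

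(a) With probability at least $1-4/d$ one has
$\mathcal E\ge d\,\Gamma\Delta/3$. Moreover,
$\E\,\mathcal E\le Cd\Lambda\Delta$.

(b) Run Eq.~\eqref{eq:rev} across the window, starting from $\mu_{t_1}$, with $b$
replaced by any function of the past that is updated only at the start of each of
$N$ fixed subintervals. The resulting law of $(\tilde\psi,\tilde Y)$ is at total
variation distance at least $1-36(NM+\Lambda\Delta)/(d\,\Gamma\Delta)$ from the
exact one.
\end{theorem}

The standard convergence guarantees for diffusion models bound the distance
between path laws \cite{chen,vu}. By part (b), no such guarantee can hold here
with polynomially many score evaluations.

\head{Strength of the feedback}
A large score need not give a large Hamiltonian, because the vectors $\K_{L_m}$
in Eq.~\eqref{eq:fb} may be nearly dependent. One might also hope that a
different controller is cheaper. We rule out both possibilities.

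By a \emph{controller} we mean any solution of Eq.~\eqref{eq:sse} in which $H$
and the $L_m$ are replaced by progressively measurable processes $\tilde H_t$ and
$\tilde L_{m,t}$. The filtration, the initial law and the finite number of
channels are arbitrary. This allows memory, classical randomness, nonlocal
Hamiltonians, adaptive measurements, and feedback proportional to the measured
current \cite{wm,garcia}. A controller has \emph{strength} at most $U$ if
$\sum_m\|\tilde L_{m,t}\|^2\le U$ at all times and the time average of
$\E\|\tilde H_t\|^2$ is at most $U^2$.

\begin{theorem}\label{thm:main}
Let each qubit be monitored, $L_j=\sqrt\gamma\,\sigma^z_j$ for $j=1,\dots,n$,
with $\gamma\ge1/\Lambda$. Suppose that the SSE is $k$-universal and that every
$\sigma^x_j$ and $\sigma^y_j$ has depth at most $k_0\le k$. Let $\mu_0$ be
arbitrary, $t_0\ge1$ and $\Gamma\Delta=C_0k^2\log\Lambda$, and let $\tilde\PP$ be
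the law of $(\psi_{t_1-t})_{0\le t\le\Delta}$. Then the path law $\QQ$ of any
controller of strength at most $U$, where $U\ge1$, satisfies
\begin{equation}
\mathrm{TV}(\QQ,\tilde\PP)\ \ge\ 1-\Lambda^{c}\,\big(U^2/2^n\big)^{1/5},
\label{eq:tv}
\end{equation}
where $c$ depends only on $k_0$. The root mean square $\bar H$ of
$\|H_t^\fb(\psi_t)\|$ over the window and the ensemble satisfies
\begin{equation}
\Lambda^{-c}\,2^{n/2}-\Lambda\ \le\ \bar H\ \le\ C\Lambda\,2^{n/2}.
\label{eq:rms}
\end{equation}
\end{theorem}

Total variation can only decrease when paths are restricted, so
Eq.~\eqref{eq:tv} also applies to any longer run that contains the window. The
window stays away from $t=0$, so the cost is unrelated to the familiar divergence
of the score near singular data, and early stopping does not remove it. For a
general target we make no claim about shorter windows. For a stationary ensemble
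the mean square is constant in time, and Eq.~\eqref{eq:rms} holds at every
instant.

\head{Reversing only the marginals}
The picture changes completely if correlations between different times are given
up, even though we keep the same class of controllers and the same distance.

\begin{theorem}\label{thm:marg}
For any SSE, any $\mu_0$, any $T\ge2$ and any $\epsilon\in(0,1)$, there is a
controller of strength at most $C\Lambda/\sqrt\epsilon$ on $[0,T-1]$ that starts
in $\mu_T$, ends in $\mu_1$, and whose law at each time $t$ is within total
variation distance $\epsilon$ of $\mu_{T-t}$.
\end{theorem}

Like the exact denoiser, this controller is constructed from $\mu_0$. The
statement concerns physical strength and not computation time. Together,
Theorems~\ref{thm:main} and \ref{thm:marg} give an exponential separation between
reversing an ensemble and reversing its trajectories.

\head{Example}
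Consider the mixed-field Ising model on a connected graph with $n$ vertices,
\begin{equation}
H=\sum_{\langle jl\rangle}J_{jl}\,\sigma^z_j\sigma^z_l
 +\sum_j\big(h^x_j\sigma^x_j+h^z_j\sigma^z_j\big),
\label{eq:ising}
\end{equation}
with $L_j=\sqrt\gamma\,\sigma^z_j$. Let $\gamma$ and the moduli of all couplings
and fields lie in a fixed interval $[1/\kappa,\kappa]$. We verify in the
Supplementary Material that Theorem~\ref{thm:main} applies with
$\Lambda=O(n^2)$, $k=O(n)$ and $k_0=O(1)$. Since $\Gamma=4\gamma n$, the window
has length $O(n\log n)$, and for large $n$
\begin{equation}
n^{-O(1)}\,2^{n/2}\le\bar H\le n^{O(1)}\,2^{n/2}.
\end{equation}
A discretised denoiser needs at least of order $\gamma2^n$ score evaluations per
unit time to approximate the path law. These statements hold even if the target
is a single product state. They also hold for every fixed $\gamma$, and hence on
both sides of any measurement-induced entanglement transition \cite{skinner,li}.

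Now take an open chain with $h^z=0$, and monitor $\sigma^x_j$ instead. This model
maps to free fermions and preserves the manifold of Gaussian states of a given
parity. On that manifold the sum rule holds with $d$ replaced by $2n-2$ and with
$\Gamma=4\gamma n$. For a target with a smooth density there,
\begin{equation}
\E\int_0^T|b_t(\psi_t)|^2dt\le16\gamma n^2T+2|S(0)| ,
\label{eq:free}
\end{equation}
where the entropy is relative to the uniform Gaussian ensemble. Exact reversal
then has polynomial strength whenever $|S(0)|$ is polynomial. Some form of
universality is therefore needed in Theorem~\ref{thm:main}.

The qubit of Ref.~\cite{bgg} provides a check. It has $d=2$, $\Gamma=12$ and
$|a|^2=4$. Its stationary density is $p=1$, so $b=-3a$ and Eq.~\eqref{eq:sum}
reads $36=24+12$. The three noise fields are dependent and the stationary
feedback vanishes. This is the cancellation that the proof of
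Theorem~\ref{thm:main} has to exclude.

\head{Outlook}
The time reversal of a universal monitored system is a legitimate quantum
evolution, but it needs exponentially strong driving. The obstruction is a
property of the reversed law itself, so a better parametrisation or more training
data cannot remove it.

Our results point to two routes to scalable models. One is to keep the noising
dynamics exactly on a manifold of small dimension, as for free fermions. The other
is to train for the marginals only, and it would be valuable to learn a controller
like that of Theorem~\ref{thm:marg} efficiently from data. We have not shown that
preparing $\mu_0$ is hard, and our bounds do not cover weaker distances between
path laws, such as Wasserstein distances. We also do not know the shortest window
on which Theorem~\ref{thm:main} holds for every target.

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{2}
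\setcounter{section}{0}

\begin{center}
\textbf{\large Supplementary Material for}\\[0.5em]
\textbf{Reversing many-body quantum diffusions requires exponentially strong feedback}
\end{center}

\section{Conventions and standard results}

The constant $C$ is absolute, $c$ depends only on $k_0$, and both may change from
line to line. Since $\Lambda\ge2$, absolute factors can be absorbed into powers of
$\Lambda$. We have
\begin{equation}
\|A_0\|\le\Lambda,\qquad |a|^2\le4\Lambda,\qquad\Gamma\le4\Lambda,\qquad
\|\K_A(\psi)\|_2=\sqrt2\,\|(1-\psi)A\ket\psi\|\le\sqrt2\,\|A\| .
\label{eq:basic}
\end{equation}

Let $\PP_0$ be the reference law under which $Y$ is a Wiener process independent
of $\psi_0\sim\mu_0$. The physical law $\PP$ up to time $t$ has density
$\|g_{t,0}\ket{\psi_0}\|^2$ with respect to $\PP_0$ \cite{bg}. It\^o's formula and
$\tr L_m=0$ give
\begin{equation}
\log\|g_{t,r}\ket{\psi_r}\|^2=\int_r^ta\cdot dW+\frac12\int_r^t|a|^2du,
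\qquad |\det g_{t,r}|^2=e^{-d\Gamma(t-r)/2}.
\label{eq:normdet}
\end{equation}
For a random scalar, vector or matrix $F$ we write
$|F|_q=(\E_0\|F\|^q)^{1/q}$. We use the following published results.

\smallskip\noindent
(R1) \emph{Malliavin calculus} \cite{nualart}. Let $D$ be the Malliavin derivative
under $\PP_0$ and $D^*$ its adjoint, so that $\E_0[D_h\Phi]=\E_0[\Phi\,D^*h]$.
Meyer's inequality states that $|D^*h|_4\le C(|h|_4+|Dh|_4)$. Malliavin derivatives
are always measured in Hilbert--Schmidt norm. If a random vector $F$ satisfies
$\E_0[\partial_if(F)]=\E_0[f(F)w_i]$ for all $i$ and all test functions $f$, with
$w$ integrable, then $F$ has a density $\varrho$, and
$\nabla\varrho=-\varrho\,\E_0[w\,|\,F]$ weakly.

\smallskip\noindent
(R2) \emph{Hypercontractivity} \cite{nualart}. A sum $f$ of multiple Wiener
integrals of order at most $K$ satisfies $|f|_4\le3^{K/2}|f|_2$.

\smallskip\noindent
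(R3) \emph{Matrix martingales} \cite{rx}. For $q\ge2$ let
$N_q(F)=(\E\tr|F|^q/d)^{1/q}$. Martingale differences $F_i$ satisfy
$N_q(\sum_iF_i)^2\le(q-1)\sum_iN_q(F_i)^2$.

\smallskip\noindent
(R4) \emph{Sobolev inequality} \cite{bgl}. On a compact manifold of dimension $s>2$
with Ricci curvature at least $\rho>0$ and normalised volume,
\[
\|f\|_{L^{2s/(s-2)}}^2\le\|f\|_{L^2}^2+\frac{4(s-1)}{s(s-2)\rho}\|\nabla f\|_{L^2}^2 .
\]
For pure states with the Fubini--Study metric, $s=2d-2$ and $\rho=2d$. The constant
in front of the gradient is then at most $1$ for $d\ge4$.

\section{Deriving the sum rule}

We take $T=t_1$. The argument also rederives Eq.~\eqref{eq:rev}.

\paragraph*{Step 1. Change of variables.}
The pair consisting of $\psi_r$ and the increments of $Y$ on $[r,T]$ has density
$p_r(\psi_r)\|g_{T,r}\ket{\psi_r}\|^2$ with respect to the product $\mathbb M$ of
$\vol$ and Wiener measure. An invertible matrix $g$ acts on pure states with
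Jacobian $|\det g|^2\|g\ket\psi\|^{-2d}$. At fixed $Y$ we change variables from
$\psi_r$ to $\psi_T$, and use
$\|g_{T,r}\ket{\psi_r}\|=\|g_{T,r}^{-1}\ket{\psi_T}\|^{-1}$. The pair consisting of
$\psi_T$ and the same increments then has density
\begin{equation}
\rho_r=p_r(\psi_r)\,e^{d\Gamma(T-r)/2}\,
\big\|g_{T,r}^{-1}\ket{\psi_T}\big\|^{-2(d+1)}
\label{eq:rho}
\end{equation}
with respect to $\mathbb M$, where now
$\ket{\psi_r}\propto g_{T,r}^{-1}\ket{\psi_T}$.

\paragraph*{Step 2. The backward martingale.}
Let $\tilde Y_t=Y_{T-t}-Y_T$. The matrix $g_{T,T-t}^{-1}$ solves Eq.~\eqref{eq:lin}
with $(A_0,Y)$ replaced by $(-A_0,\tilde Y)$. This gives the first line of
Eq.~\eqref{eq:rev}. Being a density process, $\rho_{T-t}$ is an
$\mathbb M$-martingale in the filtration generated by $\psi_T$ and $\tilde Y$. Its
It\^o drift therefore vanishes, and reading off the first-order terms in
Eq.~\eqref{eq:rho} gives
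\[
d\rho_{T-t}=\rho_{T-t}\;b_{T-t}(\tilde\psi_t)\cdot d\tilde Y_t .
\]
Where $p=0$ its gradient also vanishes, and we set $b=0$ there. A smooth
nonnegative function on a compact manifold has $|\nabla p|^2/p$ bounded in terms of
its $C^2$ norm, so $\E\,\mathcal E<\infty$. Under $\PP$ the density process never
vanishes. By Girsanov's theorem, $\tilde W=\tilde Y-\int b\,dt$ is then a Wiener
process, which is the second line of Eq.~\eqref{eq:rev}.

\paragraph*{Step 3. The pathwise identity.}
Let $\Xi=\log(\rho_{t_0}/\rho_{t_1})$. Computing it from Step 2, and again from
Eqs.~\eqref{eq:normdet} and \eqref{eq:rho}, we obtain
\begin{equation}
\Xi=\int b\cdot d\tilde W+\frac{\mathcal E}2
=\log\frac{p_{t_0}(\psi_{t_0})}{p_{t_1}(\psi_{t_1})}+\frac{d\,\Gamma\Delta}2
+(d+1)\Big(\int a\cdot dW+\frac12\int|a|^2dt\Big),
\label{eq:path}
\end{equation}
with all integrals taken over the window. Both stochastic integrals have mean zero,
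and $\log p_t(\psi_t)$ is integrable because $p_t\log p_t$ is bounded. Taking
expectations proves Theorem~\ref{thm:sum}. \hfill$\square$

\section{Smoothing with explicit dependence on the depth}

We follow the scheme of Kusuoka and Stroock \cite{ks}, which combines a stochastic
Taylor expansion with a bound on the Gram matrix of iterated integrals. Our task is
to keep the constants of size $\Lambda^{Ck^2}$, although the dimension may be
exponential in $k$. We work under $\PP_0$, put $Y^0_u=u$, and fix $q=10^4\Lambda$.

Since $q\ge n$, we have $|F|_q/2\le N_q(F)\le|F|_q$. A standard Gaussian has $L^q$
norm at most $\sqrt q$. Applying (R3) to Riemann sums therefore gives, for adapted
matrices $F$,
\begin{equation}
\Big|\int_0^rF(u)\,dY^m_u\Big|_q\le2q\sqrt r\,\sup_{u\le r}|F(u)|_q
\qquad(r\le1,\ 0\le m\le M).
\label{eq:bdg}
\end{equation}
The same holds with $2q$ in place of $q$. The matrices $g$ and $g^{-1}$ solve linear
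It\^o equations with $M+1$ coefficients of norm at most $2\Lambda$. Hence there is
an absolute $C_1$ such that
\begin{equation}
|g_{t,r}^{\pm1}|_{2q}\le2\qquad\text{for }0\le t-r\le\tau:=\Lambda^{-C_1}.
\label{eq:moments}
\end{equation}

\subsection{Gram matrix of iterated integrals}

For a word $w=w_1\cdots w_j$ in the letters $0,\dots,M$, let $I_w(r)$ be the It\^o
integral of $dY^{w_1}_{r_1}\cdots dY^{w_j}_{r_j}$ over $0<r_1<\dots<r_j<r$, with
$I_\emptyset=1$. For $K\ge1$ and real coefficients $y=(y_w)_{|w|\le K}$, put
$f_y=\sum_wy_wI_w$ and
\[
\zeta=\min_{\|y\|_\infty=1}\|f_y\|_{L^2[0,1]} .
\]

\begin{lemma}\label{lem:gram}
For all $\delta\in(0,1)$,
$\PP_0(\zeta\le\delta^{5K})\le(\Lambda^{CK}\delta)^q$.
\end{lemma}

\paragraph*{Proof.}
We may assume $\delta\le\Lambda^{-CK}$ with $C$ large. There are at most $\Lambda^K$
words. Let $\mathcal G$ be the event that $\sum_w|I_w(r)|\le1/\delta$ for all
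$r\le1$. By Eq.~\eqref{eq:bdg} and Doob's and Markov's inequalities,
$\PP_0(\mathcal G^c)\le(\Lambda^{CK}\delta)^q$.

\paragraph*{Step 1. One short interval.}
Write each word as $w=0^{\nu_0}m_10^{\nu_1}\cdots m_j0^{\nu_j}$ with $m_i\ge1$. For
a fixed sequence $\mathbf m=(m_1,\dots,m_j)$ define the polynomial
\[
F_{\mathbf m}(s_0,\dots,s_j)=\sum_\nu y_w\prod_{i=0}^j\frac{s_i^{\nu_i}}{\nu_i!}.
\]
This is the kernel of $f_y(r)$ in the Wiener chaos labelled by $\mathbf m$, the
$s_i$ being the gaps between the successive times $0,r_1,\dots,r_j,r$. By the It\^o
isometry,
\[
\E_0\int_0^\delta f_y^2\,dr=\sum_{\mathbf m}\|F_{\mathbf m}\|^2_{L^2(\Sigma)},
\qquad \Sigma=\Big\{s_i\ge0,\ \sum_is_i\le\delta\Big\}.
\]
Choose $w$, with data $(\mathbf m,\nu)$, such that $|y_w|=\|y\|_\infty$. On $\Sigma$
we have
\[
|\partial^\nu F_{\mathbf m}-y_w|\le(e^\delta-1)\|y\|_\infty\le\|y\|_\infty/2 .
\]
Let $\eta=\delta/(K+1)$. At each point of $[0,\eta]^{j+1}$, the difference quotient
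of order $\nu$ and step $\eta$ is an average of values of
$\partial^\nu F_{\mathbf m}$ on $\Sigma$, because $j+|\nu|\le K$. Its modulus is
therefore at least $\|y\|_\infty/2$. It is also a combination of translates of
$F_{\mathbf m}$, with coefficients of total modulus $(2/\eta)^{|\nu|}$. Taking $L^2$
norms over the cube, and using $\eta\ge8\delta^2$,
\[
\|F_{\mathbf m}\|_{L^2(\Sigma)}\ge\tfrac12\|y\|_\infty\,\eta^{(j+1)/2}(\eta/2)^{|\nu|}
\ge\tfrac12\|y\|_\infty(\eta/2)^{K+1}\ge8\,\delta^{4K}\|y\|_\infty .
\]
By (R2) and Minkowski's inequality, $Z=\int_0^\delta f_y^2\,dr$ satisfies
$|Z|_2\le3^K\E_0Z$. The Paley--Zygmund inequality now gives
\begin{equation}
\PP_0\big(\|f_y\|_{L^2[0,\delta]}\ge4\delta^{4K}\|y\|_\infty\big)\ge9^{-K}/2 .
\label{eq:pz}
\end{equation}

\paragraph*{Step 2. Many intervals.}
Fix $y$ with $\|y\|_\infty=1$. Splitting the iterated integrals at a time $r_0$ gives
\[
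f_y(r_0+r)=\sum_vy'_vI'_v(r),\qquad y'_v=\sum_uI_u(r_0)\,y_{uv},
\]
where the $I'_v$ are built from the increments after $r_0$. The map $y\mapsto y'$
has the form $1+\mathcal N$ with $\mathcal N^{K+1}=0$. If
$\sum_w|I_w(r_0)|\le1/\delta$, its inverse has $\ell^\infty$ norm at most
$(1+\|\mathcal N\|)^K\le\delta^{-K}$, so $\|y'\|_\infty\ge\delta^K$. We apply
Eq.~\eqref{eq:pz} conditionally on the past in each of $\lfloor1/\delta\rfloor$
consecutive intervals, and obtain
\[
\PP_0\big(\mathcal G,\ \|f_y\|_{L^2[0,1]}<4\delta^{5K}\big)
\le\exp\big(-9^{-K}\lfloor1/\delta\rfloor/2\big).
\]

\paragraph*{Step 3. Union bound.}
On $\mathcal G$ the map $y\mapsto\|f_y\|_{L^2[0,1]}$ is $\delta^{-1}$-Lipschitz. The
unit sphere of $\ell^\infty$ has a $\delta^{6K}$-net of at most
$(3\delta^{-6K})^{\Lambda^K}$ points. Hence
\[
\PP_0(\mathcal G,\ \zeta\le\delta^{5K})
\le\exp\big(7K\Lambda^K\log(1/\delta)-9^{-K}\lfloor1/\delta\rfloor/2\big)\le\delta^q,
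\]
where the last step uses $\delta\le\Lambda^{-CK}$. \hfill$\square$

\subsection{Lower bound on the Malliavin matrix}

Let $g=g_{\tau,0}$. Its Malliavin derivative is
\begin{equation}
D^m_ug=R_m(u)\,g,\qquad R_m(u)=g_{\tau,u}L_mg_{\tau,u}^{-1},\qquad
D^{m'}_{u'}R_m(u)=\mathbf 1_{u'>u}\,[R_{m'}(u'),R_m(u)] .
\label{eq:mall}
\end{equation}
Call a real-linear functional $\ell$ on matrices \emph{$k$-visible} if
$|\ell(B)|\le\|B\|$ for all $B$, and $|\ell(B)|\ge\Lambda^{-k}$ for some $B$ of depth
at most $k$. Define
\[
\xi_k=\inf_{\ell\ k\text{-visible}}\ \sum_{m=1}^M\int_0^\tau\ell(R_m(u))^2\,du .
\]
The infimum is taken path by path, so the next bound applies to functionals that
depend on the whole record.

\begin{lemma}\label{lem:mall}
For $1\le k\le\Lambda$ we have $|\xi_k^{-1}|_{16}\le\Lambda^{Ck^2}$.
\end{lemma}

\paragraph*{Proof. Step 1. Taylor expansion.}
Set $\A_m=\ad L_m$ for $m\ge1$ and $\A_0=\ad A_0+\frac12\sum_{m\ge1}\A_m^2$. These
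maps have norm at most $4\Lambda$. Let $\hat Y_r=Y_\tau-Y_{\tau-r}$ and
$\Theta_r(B)=g_{\tau,\tau-r}Bg_{\tau,\tau-r}^{-1}$. In the filtration of $\hat Y$,
\[
d\Theta_r(B)=\sum_{m=0}^M\Theta_r(\A_mB)\,d\hat Y^m_r .
\]
Iterating, with $\A_w=\A_{w_1}\cdots\A_{w_j}$ and with $I_w$ built from $\hat Y$,
\[
R_m(\tau-r)=\sum_{|w|\le8k}I_w(r)\,\A_wL_m+E_m(r).
\]
The remainder $E_m$ is a sum of $(M+1)^{8k+1}$ iterated integrals of order $8k+1$.
Equations~\eqref{eq:bdg} and \eqref{eq:moments} give
$|E_m(r)|_q\le\Lambda^{Ck}r^{4k}$ for $r\le\tau$.

\paragraph*{Step 2. One coefficient is not small.}
By the Jacobi identity, a commutator of $j\le k$ factors containing $L_m$ is a signed
sum of at most $2^k$ \emph{nested} commutators, obtained by applying $j-1$ of the
maps $\ad A_0,\ad L_1,\dots,\ad L_M$ to $L_m$. Substitute
$\ad A_0=\A_0-\frac12\sum_{m\ge1}\A_m^2$. A matrix of depth at most $k$ then becomes a
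combination of the $\A_wL_m$ with $|w|\le2k$, with coefficients of total modulus at
most $\Lambda^{3k}$. So every $k$-visible $\ell$ satisfies
$|\ell(\A_wL_m)|\ge\Lambda^{-4k}$ for some $m$ and some $|w|\le2k$.

\paragraph*{Step 3. Choice of scale.}
Let $\delta\le\Lambda^{-Ck}$ and $\theta=\delta^{22}\le\tau$. Under Brownian rescaling
of $[0,\theta]$ to $[0,1]$, each $I_w$ acquires a factor between $\theta^{|w|}$ and
$1$. Step 2 therefore gives
\[
\xi_k^{1/2}\ge\theta^{1/2}\,\zeta\,\theta^{2k}\Lambda^{-4k}
-\max_m\Big(\int_0^\theta\|E_m(r)\|^2dr\Big)^{1/2},
\]
where $\zeta$ is distributed as in Lemma~\ref{lem:gram} with $K=8k$. If
$\zeta>\delta^{40k}$, the first term is at least
$\theta^{1/2}\delta^{84k}\Lambda^{-4k}\ge2\theta^{1/2}\delta^{85k}$. By Step 1, the
second term exceeds $\theta^{1/2}\delta^{85k}$ with probability at most
$(\Lambda^{Ck}\delta^{3k})^q$. Since $\theta^{1/2}\delta^{85k}\ge\delta^{100k}$,
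\[
\PP_0(\xi_k<\delta^{200k})\le(\Lambda^{Ck}\delta)^q .
\]
This holds trivially for larger $\delta$ as well. Integrating the tail gives
$|\xi_k^{-1/(200k)}|_{q/2}\le\Lambda^{Ck}$. The claim follows because
$q/2\ge16\cdot200k$. \hfill$\square$

\subsection{Integration by parts}

Let $\mathsf R$ be a random linear map from $L^2([0,\tau];\mathbb R^M)$ to a Euclidean
space, such that $\mathsf R$ and $D\mathsf R$ have all moments. Suppose that
$\mathsf C=\mathsf R\mathsf R^*\ge\lambda$ for a positive random variable $\lambda$.
For a unit vector $e$ put $h=\mathsf R^*\mathsf C^{-1}e$. Then $\mathsf Rh=e$,
$\|h\|\le\lambda^{-1/2}$, and
\[
Dh=(D\mathsf R)^*\mathsf C^{-1}e
-\mathsf R^*\mathsf C^{-1}\big[(D\mathsf R)\mathsf R^*+\mathsf R(D\mathsf R)^*\big]
\mathsf C^{-1}e .
\]
Here $\|\mathsf R^*\mathsf C^{-1}\|\le\lambda^{-1/2}$ and
$\mathsf R^*\mathsf C^{-1}\mathsf R$ is a projection, so
$\|Dh\|\le3\lambda^{-1}\|D\mathsf R\|$. The differentiation is justified by first
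replacing $\mathsf C$ by $\mathsf C+\epsilon$, for which the same bounds hold. By (R1),
\begin{equation}
|D^*h|_4\le C\big(|\lambda^{-1/2}|_4+|\lambda^{-1}|_8\,|D\mathsf R|_8\big).
\label{eq:ibp}
\end{equation}
No dimension enters this estimate.

\section{Proof of the bounds on the score}

\paragraph*{Step 1. Regularity.}
The Stratonovich drift of Eq.~\eqref{eq:sse} is $\K_{A_0}+\sum_ma_m\K_{L_m}$. The sum
lies in the span of the noise fields, so it does not affect the bracket condition. By
universality the brackets include all the $\K_{iP}$, which span the tangent space.
H\"ormander's theorem \cite{hormander} gives regularity.

There are at most $\Lambda^k$ nested commutators of at most $k$ factors. They span the
real space of traceless matrices, so
\begin{equation}
d^2\le2(d^2-1)\le\Lambda^k .
\label{eq:dim}
\end{equation}

\paragraph*{Step 2. Fisher information.}
Give the traceless matrices the inner product $\re\tr(A^\dag B)/d$, for which the $P$
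and $iP$ form an orthonormal basis. By Eq.~\eqref{eq:dim}, every unit vector has a
coordinate of modulus at least $\Lambda^{-k}$, so it defines a $k$-visible functional.
The map
\[
\mathsf Rh=\sum_m\int_0^\tau R_m(u)h_m(u)\,du
\]
thus satisfies $\mathsf R\mathsf R^*\ge\xi_k$. Also $|D\mathsf R|_8\le\Lambda^C$, by
Eqs.~\eqref{eq:moments} and \eqref{eq:mall}. Lemma~\ref{lem:mall} and
Eq.~\eqref{eq:ibp} give, for each Pauli string $P\ne1$, a direction $h$ with
\[
D_hg=iPg,\qquad|D^*h|_4\le\Lambda^{Ck^2}.
\]
The weight $\|g\ket{\psi_0}\|^2$ has zero derivative along $h$, because $iP$ is
anti-Hermitian. Applying (R1) to $\Phi=f(\psi_\tau)\|g\ket{\psi_0}\|^2$ gives, under
the physical law,
\[
\E[\partial_{iP}f(\psi_\tau)]=\E[f(\psi_\tau)\,D^*h].
\]
The field $\K_{iP}$ preserves $\vol$, so
$\partial_{iP}\log p_\tau(\psi_\tau)=-\E[D^*h\,|\,\psi_\tau]$. Hence
\[
\int\frac{(\partial_{iP}p_\tau)^2}{p_\tau}\,d\vol\le\E(D^*h)^2
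\le|g|_4^2\,|D^*h|_4^2\le\Lambda^{Ck^2}.
\]
By unitary invariance, $\sum_P(\partial_{iP}f)^2=(d/2)|\nabla f|^2$. Summing over $P$
and using Eq.~\eqref{eq:dim} gives
$\int|\nabla\sqrt{p_\tau}|^2d\vol\le\Lambda^{Ck^2}$. The initial law was arbitrary, so
by the Markov property the same bound holds at every $t\ge\tau$.

\paragraph*{Step 3. Entropy.}
Applying (R4) to $\sqrt{p_t}$ gives $\int p_t^{1+1/(d-2)}d\vol\le\Lambda^{Ck^2}$.
Therefore
\begin{equation}
\E\big[p_t(\psi_t)^{1/d}\big]\le\Lambda^{Ck^2}\qquad(t\ge1),
\label{eq:renyi}
\end{equation}
and Jensen's inequality gives Eq.~\eqref{eq:entropy}. For $C_0$ large,
Eqs.~\eqref{eq:sum}, \eqref{eq:entropy} and \eqref{eq:basic} yield
$\E\,\mathcal E\le Cd\Lambda\Delta$.

\paragraph*{Step 4. Lower bound with high probability.}
Let $x=\Gamma\Delta/40$. Choose $C_0$ so that $e^x$ exceeds both $d$ and the right side
of Eq.~\eqref{eq:renyi}. Each of the inequalities
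\begin{gather*}
\log p_{t_0}(\psi_{t_0})\ge-x,\qquad \log p_{t_1}(\psi_{t_1})\le2\,d\,x,\\
\int a\cdot dW+\frac12\int|a|^2dt\ge-x,\qquad
\int b\cdot d\tilde W-\frac{\mathcal E}2\le x
\end{gather*}
fails with probability at most $e^{-x}\le1/d$. The first uses only that $\vol$ has
mass one. The second is Markov's inequality for Eq.~\eqref{eq:renyi}. The last two
are Markov's inequality for exponential supermartingales, in the forward and backward
filtrations respectively.

By Eq.~\eqref{eq:path}, the first three imply $\Xi\ge(17d-2)x\ge16\,d\,x$. The fourth
then gives $\mathcal E\ge\Xi-x\ge d\,\Gamma\Delta/3$. This proves (a).

\paragraph*{Step 5. Discretised denoisers.}
With respect to the product of $\mu_{t_1}$ and Wiener measure, the exact law of
$(\tilde\psi_0,\tilde Y)$ has density $e^\Xi$. Let $\eta_i$ be the lengths of the $N$
subintervals and $y_i$ the increments of $\tilde Y$ across them. If the score is
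replaced by $\hat b_i$ on the $i$th subinterval, the density becomes
\[
\exp\sum_i\big(\hat b_i\cdot y_i-\tfrac12|\hat b_i|^2\eta_i\big)\le e^\Upsilon,
\qquad\Upsilon=\sum_i\frac{|y_i|^2}{2\eta_i}.
\]
Under the exact law, $-y_i$ is an increment of $W+\int a\,dt$, so
$\E\Upsilon\le NM+4\Lambda\Delta$. Consider the event
$\{\Xi\ge16\,d\,x,\ \Upsilon\le8\,d\,x\}$. Its exact probability is at least
$1-3/d-5(NM+4\Lambda\Delta)/(d\,\Gamma\Delta)$. Its probability under the discretised
law is at most $e^{-8dx}\le1/d$. Since $\Gamma\le4\Lambda$, this proves (b) and
completes the proof of Theorem~\ref{thm:score}. \hfill$\square$

\section{Proof of the bound on the feedback}

The quantity $\mathcal E$ could in principle accumulate during rare instants at which
the noise fields are almost dependent. Steps 1--3 show that, with high probability,
there are no such instants. Note that $\Gamma=4\gamma n$ and
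$1/(4\Lambda)\le\Delta\le\Lambda^C$.

\paragraph*{Step 1. Coherence keeps the noise fields independent.}
Let $\psi(z)$ be the amplitudes in the $\sigma^z$ basis, and let $z^j$ be the
configuration $z$ with spin $j$ flipped. Define
\[
\chi_j(\psi)=\sum_z|\psi(z)|\,|\psi(z^j)| .
\]
For $y\in\mathbb R^n$ let $O=\sum_jy_j\sigma^z_j$, with eigenvalues $O(z)$ and mean
$\bar O$ in the state $\psi$. The triangle and Cauchy--Schwarz inequalities give
\[
2|y_j|\chi_j(\psi)=\sum_z|\psi(z)|\,|\psi(z^j)|\,|O(z)-O(z^j)|
\le2\,\|(O-\bar O)\ket\psi\| .
\]
Choosing the largest $|y_j|$ and using Eq.~\eqref{eq:basic},
\begin{equation}
\Big\|\sum_jy_j\K_{L_j}(\psi)\Big\|_2^2\ge\frac{2\gamma}n\,|y|^2\min_j\chi_j(\psi)^2 .
\label{eq:indep}
\end{equation}
We also have $\chi_j(\psi)\ge|s_j(\psi)|$, where
$s_j(\psi)=(\tr\sigma^x_j\psi,\ \tr\sigma^y_j\psi)\in\mathbb R^2$.

\paragraph*{Step 2. Coherence at a fixed time.}
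We claim that
\begin{equation}
\PP\big(\chi_j(\psi_t)\le\epsilon\big)\le\Lambda^c\epsilon^{3/2}
\qquad(t\ge1,\ \epsilon>0).
\label{eq:small}
\end{equation}
By the Markov property it suffices to take $t=\tau$ and a deterministic initial
state. Let $\ket\phi=g\ket{\psi_0}$ and
$F=(\bra\phi\sigma^x_j\ket\phi,\ \bra\phi\sigma^y_j\ket\phi)$. For a unit vector
$e\in\mathbb R^2$ put $\sigma_e=e_1\sigma^x_j+e_2\sigma^y_j$. Then
\[
e\cdot D^m_uF=2\|\phi\|^2\,\ell_e(R_m(u)),\qquad
\ell_e(B)=\re\bra{\psi_\tau}\sigma_eB\ket{\psi_\tau}.
\]
Since $\ell_e(\sigma_e)=1$, one of $|\ell_e(\sigma^x_j)|$ and $|\ell_e(\sigma^y_j)|$ is
at least $1/\sqrt2$. So $\ell_e$ is $k_0$-visible on every path, and
$\mathsf R=DF$ satisfies $\mathsf R\mathsf R^*\ge4\|g^{-1}\|^{-4}\xi_{k_0}$. Also
$|D\mathsf R|_8\le\Lambda^C$, by Eqs.~\eqref{eq:moments} and \eqref{eq:mall}.
Lemma~\ref{lem:mall} and Eq.~\eqref{eq:ibp} now give
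\[
\E_0[\partial_if(F)]=\E_0[f(F)w_i],\qquad|w_i|_4\le\Lambda^c\qquad(i=1,2).
\]
By (R1), $F$ has a density $\varrho$ under $\PP_0$ with
$\|\varrho^{1/4}\|_{W^{1,4}(\mathbb R^2)}\le\Lambda^c$. Morrey's embedding
$W^{1,4}(\mathbb R^2)\subset L^\infty$ gives $\varrho\le\Lambda^c$. Returning to the
physical law, and splitting according to whether $\|\phi\|^2\le r$,
\[
\PP\big(|s_j(\psi_\tau)|\le\epsilon\big)
=\E_0\big[\|\phi\|^2\,\mathbf 1_{|F|\le\epsilon\|\phi\|^2}\big]
\le\Lambda^cr^3\epsilon^2+r^{-9}\,\E_0\|\phi\|^{20}.
\]
Taking $r=\epsilon^{-1/6}$ and using Eq.~\eqref{eq:moments} proves
Eq.~\eqref{eq:small}.

\paragraph*{Step 3. Coherence at all times.}
Let $\epsilon\le1$. Divide the window into equal cells of length $\eta$ between
$\epsilon/(8\Lambda)$ and $\epsilon/(4\Lambda)$. Call a cell good if the oscillations
of $Y^1,\dots,Y^n$ on it sum to at most $\gamma^{-1/2}$. The drift of $Y$ contributes
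at most half of this. A fourth-moment bound for $W$ then shows that a cell fails to be
good with probability at most $\Lambda^C\eta^2$.

Let $t$ lie in a good cell with right endpoint $t'$, and put
$B_u=\sqrt\gamma\sum_j(Y^j_u-Y^j_t)\sigma^z_j$, so that $\|B_u\|\le1$ on $[t,t']$.
Because the $\sigma^z_j$ commute,
\[
g_{u,t}=e^{-\gamma n(u-t)}e^{B_u}V_u,\qquad
\frac{dV_u}{du}=-ie^{-B_u}He^{B_u}V_u,\qquad V_t=1 .
\]
Hence $\|V_{t'}-1\|\le C\epsilon$ and $\|V_{t'}^{-1}\|\le C$. The diagonal matrix
$e^{B_{t'}}$ multiplies each amplitude by a factor in $[e^{-1},e]$. It follows that
\[
\chi_j(\psi_{t'})\le C\big(\chi_j(\psi_t)+\epsilon\big).
\]
So if $\chi_j\le\epsilon$ somewhere in a good cell, then $\chi_j\le C\epsilon$ at its
right endpoint. A union bound over the $n$ qubits and the $\Delta/\eta$ cells, using
Eq.~\eqref{eq:small}, gives
\begin{equation}
\PP\Big(\min_j\min_{t_0\le t\le t_1}\chi_j(\psi_t)\le\epsilon\Big)
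\le\Lambda^c\epsilon^{1/2}.
\label{eq:uniform}
\end{equation}

\paragraph*{Step 4. The reversed drift is large.}
Put $x=(U^2/d)^{1/5}$. We may assume $x\le\Lambda^{-c}$ with $c$ large, since
otherwise Eq.~\eqref{eq:tv} is trivial. Set
\[
\epsilon=x^2,\qquad G=\gamma^2\epsilon^2d\,\Delta=\gamma^2\Delta\,U^2/x .
\]
By Eqs.~\eqref{eq:sse}, \eqref{eq:fb} and \eqref{eq:basic}, the It\^o drift
$\beta_t(\tilde\psi_t)$ of the reversed process equals $\sum_jb_j\K_{L_j}$ up to a term
of Hilbert--Schmidt norm at most $C\Lambda$. We combine Theorem~\ref{thm:score}(a) with
Eqs.~\eqref{eq:indep} and \eqref{eq:uniform}. Outside an event of probability at most
$4/d+\Lambda^cx$,
\begin{equation}
\int_0^\Delta\|\beta_t(\tilde\psi_t)\|_2^2\,dt
\ge\frac{\gamma\epsilon^2}n\,\mathcal E-C\Lambda^2\Delta
\ge\frac43G-C\Lambda^2\Delta\ge G .
\label{eq:drift}
\end{equation}
The last step uses $G/\Delta\ge\Lambda^{-2}/x$.

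\paragraph*{Step 5. A test that separates the two laws.}
For a path $\omega$ of pure states, let $f_t=\beta_t(\omega_t)$ as long as
$\int_0^t\|\beta_u(\omega_u)\|_2^2\,du<G$, and let $f_t=0$ afterwards. Then
$\int\|f_t\|_2^2\,dt\le G$ on every path. Define
\[
Z=\int_0^\Delta\tr(f_t\,d\omega_t).
\]
This can be taken to be the same function of the path under $\tilde\PP$ and $\QQ$.
Indeed, approximate $f$ in $L^2(dt\otimes(\tilde\PP+\QQ))$ by simple adapted
functionals of the path. Both processes have square-integrable drift and bounded
diffusion coefficients, so the corresponding sums converge in probability under both
laws.

Under $\tilde\PP$, $Z$ is the sum of $\int\|f_t\|_2^2\,dt$ and a martingale of variance
at most $2\gamma nG$. The first term equals $G$ on the event \eqref{eq:drift}. Since
$1/d\le x$,
\[
\tilde\PP(Z<G/2)\le4/d+\Lambda^cx+8\gamma n/G\le\Lambda^cx .
\]
A controller of strength at most $U$ has drift of Hilbert--Schmidt norm at most
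$2\|\tilde H_t\|+2U$, and $\sum_m\|\K_{\tilde L_{m,t}}\|_2^2\le2U$. The
Cauchy--Schwarz inequality and the It\^o isometry give
$\E_\QQ Z^2\le CG(U^2\Delta+U)$. Hence
\[
\QQ(Z\ge G/2)\le C(U^2\Delta+U)/G\le\Lambda^Cx .
\]
These two estimates prove Eq.~\eqref{eq:tv}.

\paragraph*{Conclusion.}
The exact denoiser is a controller of strength at most $\Lambda+\bar H$ with
$\QQ=\tilde\PP$. Equation~\eqref{eq:tv} then forces
$\Lambda+\bar H\ge\Lambda^{-c}2^{n/2}$. Conversely, Eqs.~\eqref{eq:fb} and
\eqref{eq:basic} give
\begin{equation}
\|H^\fb_t\|\le4\Lambda+\sqrt\Lambda\,|b_t| ,
\label{eq:upper}
\end{equation}
so $\bar H\le C\Lambda2^{n/2}$ by Theorem~\ref{thm:score}(a). This proves
Theorem~\ref{thm:main}. \hfill$\square$

\section{Reversal of the marginals}

\paragraph*{Step 1. A coupling that is smooth in time.}
Let $\omega$ consist of $\psi_0$ and a record on $[0,1]$, with law $\PP_0$. For
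$t\ge1$ let $\phi_t(\omega)$ be the value at $s=1$ of the solution of the It\^o
equation
\[
d\phi=t\Big(-iH-\frac12\sum_mL_m^\dag L_m\Big)\phi\,ds
+\sqrt t\sum_mL_m\phi\,dY^m_s,\qquad\phi|_{s=0}=\ket{\psi_0}.
\]
It is nonzero and has a version that is smooth in $t$. By Brownian scaling, the pure
state along $\phi_t$ has law $\mu_t$ under $\PP_t=\|\phi_t\|^2\,\PP_0$.

Write $\dot\phi=\partial_t\phi$. Differentiating the equation and applying It\^o's
formula, the terms containing $L_m\dot\phi$ cancel, and
\[
\frac d{ds}\E_0\|\dot\phi\|^2
=2\re\E_0\langle\dot\phi,-iH\phi\rangle+\frac1{4t}\sum_m\E_0\|L_m\phi\|^2
\le2\Lambda\big(\E_0\|\dot\phi\|^2\big)^{1/2}+\frac\Lambda4 .
\]
Hence $\E_0\|\dot\phi_t\|^2\le4\Lambda^2$. This is the usual type of bound on the
quantum Fisher information of a system together with its output \cite{gm}.

\paragraph*{Step 2. Correcting the weights.}
Divide $[1,T]$ into equal cells of length $\eta$ between $\epsilon/(8\Lambda)$ and
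$\epsilon/(4\Lambda)$. On a cell $[u,u+\eta]$ let
$\alpha(\omega)=\min_t\|\phi_t(\omega)\|^2$. Then
\[
1-\E_0\alpha\le2\int_u^{u+\eta}\E_0\big[\|\phi_t\|\,\|\dot\phi_t\|\big]\,dt
\le4\Lambda\eta\le\epsilon .
\]
We traverse the cells backwards, starting from $\omega\sim\PP_T$. Suppose that
$\omega\sim\PP_{u+\eta}$ on entering a cell. With probability
$\alpha/\|\phi_{u+\eta}\|^2$ we keep $\omega$, and the state follows $\phi_t(\omega)$ as
$t$ decreases. Otherwise we draw a new $\omega$ from the measure proportional to
$(\|\phi_u\|^2-\alpha)\PP_0$, and the state moves to $\phi_u(\omega)$ along a shortest
geodesic at constant speed.

On leaving the cell, $\omega\sim\PP_u$ exactly. At each $t$ in the cell, both $\mu_t$
and the law of the state dominate the image of $\alpha\PP_0$ under $\phi_t$. Their total
variation distance is therefore at most $\epsilon$.

\paragraph*{Step 3. Strength.}
Make all random choices at the start and set $\tilde L_m=0$. The resulting curve is
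generated by $\tilde H_t=i[d\tilde\psi_t/dt,\tilde\psi_t]$, whose norm is the
Fubini--Study speed. This speed is at most $\|\dot\phi_t\|/\|\phi_t\|$ when $\omega$ is
kept, and at most $\pi/(2\eta)$ otherwise. Thus
\[
\E\|\tilde H_t\|^2\le4\Lambda^2+4\Lambda\eta\Big(\frac\pi{2\eta}\Big)^2
\le\frac{C\Lambda^2}\epsilon,
\]
which proves Theorem~\ref{thm:marg}. \hfill$\square$

\section{Example}

\subsection{Depths in the mixed-field Ising model}

For the model \eqref{eq:ising} we have $A_0=-iH-\gamma n$. Take $\Lambda=C_\kappa n^2$,
with $C_\kappa$ large and depending only on $\kappa$. Depth is subadditive under
commutators. A commutator with $iH$ adds at most one to it, and so does a real linear
combination whose coefficients have total modulus at most $\Lambda$.

\paragraph*{Step 1. Local operators.}
We start from $\sigma^z_j=L_j/\sqrt\gamma$. The relations
\[
[\sigma^z_j,iH]=-2h^x_j\sigma^y_j,\qquad[\sigma^z_j,\sigma^y_j]=-2i\sigma^x_j
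\]
show that $\sigma^y_j$ and $i\sigma^x_j$ have bounded depth. The map
$\Pi_j=-\frac14(\ad i\sigma^x_j)^2$ keeps the Pauli strings that anticommute with
$\sigma^x_j$ and removes the others. Therefore, for an edge $\langle jl\rangle$,
\[
\Pi_j\Pi_l(iH)=iJ_{jl}\,\sigma^z_j\sigma^z_l,\qquad
\Pi_j(iH)-\sum_{l:\langle jl\rangle}\Pi_j\Pi_l(iH)=ih^z_j\sigma^z_j .
\]
Commutators with $i\sigma^x_j$ and $i\sigma^z_j$ rotate the Pauli matrices at site $j$
into one another. So all $\sigma^\alpha_j$ and $i\sigma^\alpha_j$, and all
$i\sigma^\alpha_j\sigma^{\alpha'}_l$ on edges, have depth at most an absolute constant
$k_0$.

\paragraph*{Step 2. All Pauli strings.}
If two Pauli strings $P'$ and $P''$ anticommute, then $[iP',P'']/2$ is a Pauli string
up to sign. Given $P\ne1$, choose a spanning tree rooted at a site $j_0$ where $P$ acts
nontrivially, and start from $\sigma^z_{j_0}$. Below, $\alpha$ always denotes an axis
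different from the current letter at site $j$.

Suppose the current string is nontrivial at $j$ and trivial at a child $l$ of $j$. A
commutator with $i\sigma^\alpha_j\sigma^z_l$ makes it nontrivial at both. After $n-1$
such steps it has full support.

Next treat the sites one at a time, each before its parent. Suppose that $P$ is trivial
at a site $l$ with parent $j$, and that the current letter at $l$ is
$\sigma^{\alpha'}_l$. A commutator with $i\sigma^\alpha_j\sigma^{\alpha'}_l$ erases this
letter and leaves site $j$ nontrivial. If instead $P$ is nontrivial at $l$, at most one
single-site commutator sets the correct letter.

This produces $P$ with at most $2n$ commutators. Starting from $i\sigma^z_{j_0}$
produces $iP$. The model is thus $k$-universal with $k=Cn\le\Lambda$.

\subsection{Free fermions}

For the open chain with $h^z=0$, the operators $H$ and $\sigma^x_j$ are quadratic in the
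Jordan--Wigner Majorana operators. The pure Gaussian states of fixed parity form a
compact manifold of real dimension $n(n-1)$. It is preserved by $e^A$ for every complex
quadratic $A$, and Gaussian unitaries act on it transitively. With respect to its
invariant measure we claim that, for traceless quadratic $A$,
\begin{equation}
\operatorname{div}\K_A(\psi)=-2(2n-2)\re\tr(A\psi).
\label{eq:div}
\end{equation}
Both sides vanish when $A$ is anti-Hermitian. For Hermitian $A$ it suffices, by
symmetry, to consider the vacuum, in which every $\sigma^x_j=1$. There both sides are
linear in $A$ and invariant under the stabiliser $U(n)$. It is therefore enough to
check the one invariant element, $A=\sum_j\sigma^x_j$. Its mean is $n$, and it contracts
each of the $n(n-1)$ real two-particle directions at rate $4$. This proves
Eq.~\eqref{eq:div}.

Integrating Eq.~\eqref{eq:div} along the flow \eqref{eq:lin}, with
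$A_0=-iH-\gamma n$ and $\Gamma=4\gamma n$, the Jacobian of $g_{t,r}$ on this manifold is
\[
e^{-(2n-2)\Gamma(t-r)/2}\,\|g_{t,r}\ket\psi\|^{-2(2n-2)} .
\]
This is the Jacobian used for Eq.~\eqref{eq:rho}, with $2n-2$ in place of $d$. A smooth
initial density stays smooth under the flow, so the proof of Theorem~\ref{thm:sum}
applies down to $t_0=0$, with the same replacement in Eqs.~\eqref{eq:score} and
\eqref{eq:sum}. Since $|a|^2\le4\gamma n$ and $S(T)\le0$, we obtain
Eq.~\eqref{eq:free}. The feedback is then bounded by Eq.~\eqref{eq:upper}.

\end{document}
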